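# The Memory Needed by the Front Armijo Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the storage required by FMOPG, the descent method inside the memetic algorithm NSMA of Lapucci, Mansueto and Schoen. Its line search compares each trial point with all earlier iterates, and we ask how many of them must be kept to guarantee an $\varepsilon$-Pareto-stationary point. We consider $m\ge2$ bounded, possibly nonconvex objectives with Lipschitz gradients on a box, unit initial step size, and the $\ell_\infty$ or Euclidean norm. In the worst case the answer is $\Theta(\varepsilon^{-1})$ for $m=2$ and $\Theta(\varepsilon^{-(2m-4)})$ for $m\ge4$. For $m=3$ it is $\varepsilon^{-2}$, up to a logarithmic factor. For each small $\varepsilon$, a single problem defeats all pruning rules below the lower bound, including rules that know the problem in advance. In the $\ell_\infty$ norm used by NSMA, this problem is $C^\infty$ and has $7m+10$ variables. The upper bounds come from a new pruning rule.

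**Keywords:** Multi-objective optimization · Front line search · Bounded archive · Lower bound · Pareto stationarity

**MSC:** 90C29 · 90C30 · 90C60

## 1 Introduction

Many algorithms for multi-objective optimization maintain a list of solutions. Evolutionary methods such as NSGA-II [7] fix its size in advance. Front descent methods [4, 10] let it grow, and their convergence proofs use the fact that a dominated region of the objective space stays dominated.

The two approaches meet in the Non-dominated Sorting Memetic Algorithm (NSMA) [11]. Its population has a fixed size, but its local solver, the Front Multi-Objective Projected Gradient algorithm (FMOPG), stores every point it generates. FMOPG uses the front Armijo line search of [4], which accepts a step if it sufficiently improves on each stored point in at least one objective. Propositions 3 and 4 of [11] establish stationarity of the limit points and finite termination at any positive tolerance. The population is cut back only after FMOPG returns. It is natural to ask whether these results survive if the list is pruned during the local search, so that the whole algorithm runs in bounded storage.

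Earlier techniques give upper bounds on the storage. Hypervolume arguments yield $O(\varepsilon^{-2m})$ iteration bounds for related list-based methods [5, 10]; see also [6]. The grid archive of Laumanns et al. [12], applied to FMOPG, needs $O(\varepsilon^{-(2m-2)})$ points (Remark 1). On the negative side, crowding-based archives can deteriorate, and no bounded archiver maintains an optimal approximation of every input sequence [9, 14]. Those results concern an externally supplied sequence. In FMOPG the archive influences the next iterate, the values come from one smooth function, and only one nearly stationary point is sought. We know of no earlier storage lower bound in this setting.

In this paper, we show that the storage exponent for bounded objectives with Lipschitz gradients is
$$e(m)=\max\{m-1,\;2m-4\}.$$
With $c\,\varepsilon^{-e(m)}$ stored points, every pruning rule runs forever on a suitable nonconvex problem depending on $\varepsilon$. With $C\varepsilon^{-e(m)}$ points, multiplied by $\log(1/\varepsilon)$ when $m=3$, an explicit rule always terminates. In particular, no fixed capacity preserves the guarantees of [11], even for two objectives and 24 variables.

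The exponent has a simple explanation. A step of size $\alpha$ raises an objective by $O(\alpha^2)$, and a stored point blocks it within a margin of order $\alpha\varepsilon$. Preventing such steps from crossing a coordinate hyperplane upwards therefore takes about $\alpha^2/(\alpha\varepsilon)^{m-1}$ points. Long steps are the most expensive for $m=2$, and steps of order $\varepsilon$ are the most expensive for $m\ge4$.

The proofs draw on several existing ideas. Our pruning rule uses the cell dominance of [12]; nested grids appear in [13] for a different purpose. We view pruning as a variant of the entanglement game of Berwanger and Grädel [1], in which a guard can only be placed where the fugitive stands. Recursive separation and escape to a large component are standard in graph searching [16]. Prescribing a run by interpolation follows [3], and simulating a machine by a smooth system goes back at least to [15].

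Section 2 defines FMOPG with a pruned list. Section 3 presents and analyzes the pruning rule. Section 4 proves the lower bound, and Section 5 concludes. The Euclidean version of the construction is in Appendix A.

## 2 Preliminaries

We consider the problem
$$\min_{x\in\Omega}F(x)=(f_1(x),\dots,f_m(x))^T,$$
where $m\ge2$, $F$ is continuously differentiable and $\Omega\subseteq\mathbb R^n$ is a box. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. The norm $\|\cdot\|$ is either $\ell_\infty$, as chosen in [11], or Euclidean. Its dual is $\|\cdot\|_*$.

**Assumption 1.** We have $F(\Omega)\subseteq[0,R)^m$, and $\|\nabla f_j(x)-\nabla f_j(y)\|_*\le L\|x-y\|$ for all $j$ and all $x,y\in\Omega$.

We fix $L,R>0$ and line search parameters $\beta,\delta\in(0,1)$. Unless stated otherwise, implied constants depend only on $m,L,R,\beta,\delta$.

### 2.1 FMOPG with a pruned list

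Let
$$\theta(x)=\min_{x+d\in\Omega,\ \|d\|\le1}\ \max_j\nabla f_j(x)^Td. \tag{1}$$
As in the proof of [11, Proposition 4], we call $x$ *$\varepsilon$-Pareto-stationary* if $\theta(x)\ge-\varepsilon$. A point $y$ *blocks* the trial point $x+\alpha d$ if
$$F(y)+\beta\alpha\theta(x)\mathbf 1<F(x+\alpha d). \tag{2}$$

> **Algorithm 1: FMOPG with pruning**
>
> Given $x_0\in\Omega$, set $X_0=\{x_0\}$. For $k=0,1,\dots$, while $\theta(x_k)<-\varepsilon$:
>
> 1. Let $d_k$ solve (1) at $x_k$.
> 2. Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that no point of $X_k$ blocks $x_k+\alpha d_k$.
> 3. Set $x_{k+1}=x_k+\alpha_kd_k$.
> 4. Choose $X_{k+1}\subseteq X_k\cup\{x_{k+1}\}$ with $x_{k+1}\in X_{k+1}$.

If nothing is discarded, this is FMOPG for the full set of objectives, with the unit initial step used in [11]. Testing only the nondominated members of $X_k$, as is done there, is equivalent.

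**Definition 1.** A *pruning rule* is any way of making the choices in Step 4. A run has *capacity $N$* if $|X_k|\le N$ for all $k$.

This covers crowding-distance truncation, hypervolume selection and every other bounded archiver fed with the iterates, with one slot reserved for the current point.

### 2.2 Properties of a step

Put $\alpha_{\min}=\min\{1,\,2\delta(1-\beta)\varepsilon/L\}$.

**Lemma 1.** *Under Assumption 1, every step of Algorithm 1 is well defined and satisfies:*

- *(a) no $y\in X_k$ has $F(y)<F(x_k)$;*
- *(b) $\alpha_k\ge\alpha_{\min}$;*
- *(c) $F(x_{k+1})\le F(x_k)+\frac L2\alpha_k^2\mathbf 1$;*
- *(d) for each $y\in X_k$ there is $j$ with $f_j(x_{k+1})\le f_j(y)-\beta\alpha_k\varepsilon$.*

*Proof.* Property (a) holds for $k=0$. Suppose it holds for $k$. For $\alpha\in(0,1]$, the descent lemma gives
$$F(x_k+\alpha d_k)\le F(x_k)+\big(\alpha\theta(x_k)+\tfrac L2\alpha^2\big)\mathbf 1.$$
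If $\alpha\le2(1-\beta)\varepsilon/L$, the right-hand side is at most $F(x_k)+\beta\alpha\theta(x_k)\mathbf 1$. By (a), no stored point then blocks the trial, which proves (b). The same display gives (c). Property (d) follows from the negation of (2), and it implies (a) for $k+1$. ∎

We define the *$\alpha$-cell* of $x$ as
$$\operatorname{cell}_\alpha(x)=\lfloor F(x)/(\beta\alpha\varepsilon)\rfloor\in\mathbb Z^m.$$
By Lemma 1(d),
$$\operatorname{cell}_\alpha(y)\not\le\operatorname{cell}_\alpha(x_{k+1})\qquad\text{for all }y\in X_k,\ 0<\alpha\le\alpha_k. \tag{3}$$

**Remark 1.** Following [12], one may keep only the iterates whose $\alpha_{\min}$-cells are minimal. By (3), no cell is visited twice, so the run terminates. The stored cells are pairwise incomparable in a grid with $O(\varepsilon^{-2})$ cells per side. There are therefore $O(\varepsilon^{-(2m-2)})$ of them.

## 3 Nested Grid Pruning

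In this section, we improve on Remark 1 by storing an iterate only when it has just crossed one of a few hyperplanes upwards.

### 3.1 Algorithmic scheme

Fix an integer $b\ge2$. Partition $[0,R)^m$ into half-open cubes of side $r_g=Rb^{-g}$, called the cubes of *generation* $g$. Each cube has $b^m$ children, indexed in the natural way by $\{0,\dots,b-1\}^m$.

Let $\bar g$ be the first generation with $r_{\bar g}\le\beta\alpha_{\min}\varepsilon$. By Lemma 1(d), $F(x_k)$ and $F(x_{k+1})$ lie in different cubes of generation $\bar g$. The *generation of step $k$* is the largest $g$ for which they lie in the same cube. The step moves between two children of that cube. It is *ascending* if some coordinate of the child index increases.

The rule maintains lists $\Lambda(g,j,\alpha)$, initially empty. Here $0\le g<\bar g$, $1\le j\le m$, and $\alpha$ ranges over the $O(\log(1/\varepsilon))$ powers of $\delta$ in $[\alpha_{\min},1]$.

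> **Algorithm 2: Nested Grid Pruning**
>
> After a step from $x_k$ to $x_{k+1}$ of generation $g$:
>
> 1. Empty all lists of generation greater than $g$.
> 2. If the step is ascending, let $j$ be the first coordinate of the child index that increased. Delete from $\Lambda(g,j,\alpha_k)$ every $y$ with $\operatorname{cell}_{\alpha_k}(y)\ge\operatorname{cell}_{\alpha_k}(x_{k+1})$, and insert $x_{k+1}$.
> 3. Let $X_{k+1}$ consist of $x_{k+1}$ and the members of all lists.

### 3.2 Algorithm analysis

**Proposition 1.** *Let Assumption 1 hold and let $2\le b\le1/\varepsilon$. With Nested Grid Pruning, Algorithm 1 stops after at most $(1/\varepsilon)^{O(\log_b(1/\varepsilon))}$ iterations, and*
$$\max_k|X_k|=\begin{cases}O(b\,\varepsilon^{-1}),&m=2,\\ O(b\,\varepsilon^{-2}\log(1/\varepsilon)),&m=3,\\ O(b\,\varepsilon^{-(2m-4)}),&m\ge4.\end{cases}$$

*Proof.* We first bound the storage. Consider a nonempty list $\Lambda(g,j,\alpha)$ and put $w=\beta\alpha\varepsilon$. The values of its members lie in the generation-$g$ cube containing the current value, since leaving that cube empties the list. Lemma 1(d), applied to a step that inserted a member, gives $w<r_g$. Each coordinate of the members' cells thus takes at most $2+r_g/w\le3r_g/w$ values.

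A member was inserted just after crossing the lower $j$-th face of a child. By Lemma 1(c), its $j$-th value lies in one of $b$ intervals of length at most $\min\{r_g,L\alpha^2\}$.

By (3) and Step 2, the cells in a list are pairwise incomparable. They therefore remain distinct when one coordinate other than $j$ is deleted. Hence
$$|\Lambda(g,j,\alpha)|\le b\left(2+\frac{\min\{r_g,L\alpha^2\}}{\beta\alpha\varepsilon}\right)\left(\frac{3r_g}{\beta\alpha\varepsilon}\right)^{m-2}. \tag{4}$$

For $m=2$, summing two geometric series gives
$$\sum_\alpha\min\{r_g/\alpha,L\alpha\}\le\frac{2\sqrt{Lr_g}}{1-\delta}.$$
Since $r_g\le R2^{-g}$, the sum of (4) over all lists is $O(b\log^2(1/\varepsilon)+b/\varepsilon)=O(b/\varepsilon)$.

For $m\ge3$, the first parenthesis in (4) is $O(\alpha/\varepsilon)$ because $\alpha\ge\alpha_{\min}$. Moreover, $\sum_gr_g^{m-2}=O(1)$. The total is then
$$O\Big(b\,\varepsilon^{1-m}\sum_\alpha\alpha^{3-m}\Big).$$
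The last sum is $O(\log(1/\varepsilon))$ for $m=3$ and $O(\varepsilon^{3-m})$ for $m\ge4$.

We now prove termination. Consider consecutive iterates whose values stay in one cube of generation $g<\bar g$. During this stretch, Step 1 does not empty any list of generation $g$. Every cell inserted in such a list therefore remains greater than or equal to some cell present in it. By (3), it cannot be inserted again. Counting lists and cells, the stretch contains at most $E=(1/\varepsilon)^{O(1)}$ ascending steps of generation $g$.

Every other step of generation $g$ decreases the sum of the coordinates of the child index, and steps of higher generation leave that index unchanged. So the stretch has at most $E+(E+1)m(b-1)$ steps of generation $g$. It splits into at most $K=(E+1)mb$ stretches, each confined to a cube of generation $g+1$.

A stretch confined to a cube of generation $\bar g$ consists of one iterate. The whole run thus has at most $K^{\bar g}$ iterates, where $K=(1/\varepsilon)^{O(1)}$ and $\bar g=O(\log_b(1/\varepsilon))$. ∎

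**Remark 2.** The choice $b=2$ gives the smallest storage bound and a quasi-polynomial iteration bound. For fixed $\nu\in(0,1)$, the choice $b=\lceil\varepsilon^{-\nu}\rceil$ gives a polynomial iteration bound at the cost of a factor $O(\varepsilon^{-\nu})$ in storage.

## 4 A Lower Bound for All Pruning Rules

In this section, we prove our main result.

**Proposition 2.** *Let the norm be $\ell_\infty$. There are $c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there exist a compact box $\Omega\subset\mathbb R^{7m+10}$, a $C^\infty$ map $F$ satisfying Assumption 1, and $x_0\in\Omega$ such that every run of Algorithm 1 with capacity at most $c\,\varepsilon^{-e(m)}$ is infinite. Its iterates lie in a finite set, Problem (1) has a unique solution at each of them, and*
$$\theta(x_k)=-2\varepsilon\qquad\text{for all }k.$$

The problem is fixed before any pruning decision is made, and the statement covers all runs. Neither randomization nor knowledge of $F$ can therefore help a rule. We first solve a game that models the list, and then build objectives that make FMOPG play the winning strategy.

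### 4.1 A game against the list

A *walker* moves on a finite graph whose vertices we call *sites*. Its *position* is a pair $(s,h)$, formed by a site $s$ and an integer *depth* $h\ge0$. The initial depth is $0$. Later, different sites will correspond to incomparable objective vectors, and greater depth to smaller values.

Let $\pi_r=(s,h)$ be the position in round $r$, and let $Y_{-1}=\emptyset$. The round proceeds as follows.

1. An opponent chooses $Y_r\subseteq Y_{r-1}\cup\{\pi_r\}$ with $|Y_r|\le N$.
2. The walker *probes* a position $(s',h')$ with $s'$ adjacent to $s$.
3. If $Y_r$ contains some $(s',h'')$ with $h''\ge h'$, the probe *fails* and $\pi_{r+1}=(s,h+1)$. Otherwise it *succeeds* and $\pi_{r+1}=(s',h')$.

The walker sees only the outcomes of its probes. It aims to play forever at bounded depth.

Let $\mu(s)$ be the depth of the walker's latest position at $s$, or $0$ if $s$ has not been visited. By induction on the rounds, every stored position at $s$ has depth at most $\mu(s)$. A probe of $(s',\mu(s')+1)$ therefore always succeeds. We call it a *safe move*.

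**Definition 2.** A graph $\Gamma$ with vertex set $V$ is *$N$-robust* if deleting any set of at most $N$ vertices leaves a component with more than $|V|/2$ vertices. Its *double* has vertex set $V\times\{0,1\}$ and consists of two copies of $\Gamma$, with $(v,0)$ joined to $(v,1)$ for every $v$.

**Lemma 2.** *Let $\Gamma$ be $N$-robust, with maximum degree at most $D$. On its double, the walker has a deterministic finite-state strategy that keeps the depth at most $2D+5$ in every play.*

*Proof.* The strategy works in phases. At the start of a phase, the walker knows a connected set $C\subseteq V$ with $|C|>|V|/2$ and an index $i\in\{0,1\}$ such that it stands in $C\times\{i\}$ and $\mu\le D+2$ there. For the first phase, it starts in the large component of one copy.

In a phase, the walker performs a depth-first search from its current site, under these rules.

- Sites of $C\times\{i\}$ are entered by safe moves. Other sites of copy $i$ are ignored.
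- When a site $s'$ of copy $1-i$ is first considered, the walker probes $(s',0)$. On success, the search continues from $s'$. On failure, $s'$ is ignored for the rest of the phase.
- Backtracking uses safe moves.

Let $Z\subseteq V$ be the set of vertices whose probes failed. A failure requires a stored position at a site not yet visited in this phase. That position was already stored in the first round of the phase. Hence $|Z|\le N$.

Let $C'$ be the component of $\Gamma-Z$ with more than $|V|/2$ vertices, and pick $v\in C\cap C'$. The search enters $(v,i)$, so it also enters $(v,1-i)$. By connectivity, it enters all of $C'\times\{1-i\}$. After the search returns to its root, the walker follows a simple path in $C\times\{i\}$ to $(v,i)$ and crosses to $(v,1-i)$, using safe moves. This ends the phase.

After the first entry to a site $s$ in the phase, $\mu(s)$ increases at most once per neighbour, through a failed probe or a return from that neighbour. It increases at most once more on the final path. This makes at most $D+2$ increases.

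In copy $1-i$, the first entry resets $\mu$ to $0$, so the next phase can start with $(C',1-i)$. In $C\times\{i\}$, the depth never exceeds $(D+2)+1+(D+2)=2D+5$. Finally, the walker needs to remember only $\mu$, $C$, $i$ and its progress within the phase, all of which range over finite sets. ∎

Let $Q$ be the set of states of such a strategy that occur in some play. A state $q$ determines a position $(s(q),h(q))$ and successor states $q^+$ and $q^-$, for success and failure. Success is possible at every state, since the opponent may discard everything. If failure never occurs at $q$, we put $q^-=q$. In all cases, $s(q^+)$ is adjacent to $s(q)$ and $s(q^-)=s(q)$.

### 4.2 Realizing a strategy by smooth objectives

Put $p=m-1$ and $J=6m+10$.

**Lemma 3.** *Let the norm be $\ell_\infty$. For every integer $H\ge1$ there is $\eta=\eta(m,L,R,\delta,H)>0$ with the following property. Let $\alpha\in\{1,\delta,\delta^2,\dots\}$, $\gamma\in(0,1]$ and $\varepsilon>0$ satisfy*
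$$2J(H+1)\varepsilon\le\eta\alpha\gamma. \tag{5}$$
*Let the sites of a graph be placed at distinct points $a(s)\in\gamma\mathbb Z^p\cap[0,\alpha^{-2}]^p$, with adjacent sites at $\ell_\infty$-distance at most $1$. Suppose that the walker has a deterministic finite-state strategy of depth at most $H$ against $N$ stored positions. Then there is a problem with all the properties in Proposition 2 for runs of capacity $N$.*

*Proof.* Set $\lambda=\eta\alpha^2$ and $\Delta=2\alpha\varepsilon$. Then (5) reads
$$J(H+1)\Delta\le\lambda\gamma. \tag{6}$$

**Step 1: coordinates.** We use the variables
$$z=x_1/\alpha,\qquad y_i=(x_i-x_1)/\alpha\quad(i\ge2).$$
Consider a direction $d\in[-1,1]^n$ with $d_1=\sigma\in\{\pm1\}$. The move $x\mapsto x+\alpha td$ changes $z$ by $t\sigma$ and $y_i$ by $t(d_i-\sigma)$. Thus $\sigma=-1$ lets us raise each $y_i$ at any rate in $[0,2]$, and $\sigma=+1$ lets us lower it at any such rate. Rates $0$ and $2$ correspond to $|d_i|=1$. In every direction used below, at most one coordinate has another rate.

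Give the states distinct codes in $[0,1]$, and define the *record* of $q$ as
$$\rho(q)=\big(a(s(q)),\ h(q)/H,\ \operatorname{code}(q)\big)\in\mathbb R^{m+1}.$$
Three groups of $m+1$ coordinates $y_i$ form *registers* $A,B^+,B^-$. Initially, each holds the record of the initial state. We will execute the following program, in which each assignment line writes one coordinate.

| Block | Lines | Action | Next block |
|---|---|---|---|
| Main | $2(m+1)$ | $B^+\leftarrow\rho(q^+)$ and $B^-\leftarrow\rho(q^-)$, where $A=\rho(q)$ | Test |
| Test | $1$ | probe | Success or Failure |
| Success | $m+1$ | $A\leftarrow B^+$ | Main |
| Failure | $m+1$ | $A\leftarrow B^-$ | Main |

Each assignment changes its coordinate by at most $2$. Indeed, the old and new sites in a register are both equal or adjacent to the walker's current site, and the other entries lie in $[0,1]$.

The remaining coordinates $y_i$ are one *marker* for each of the $4m+5$ lines, and one *flag*. The dimension is therefore
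$$n=1+3(m+1)+(4m+5)+1=7m+10.$$

**Step 2: intended moves.** At the start of a line, $z=1$, the marker of that line equals $2$, and the other markers and the flag equal $0$. The point $x_0$ is the start of the first line of Main.

An assignment $y_i\leftarrow y_i^{\rm new}$ takes two moves, both with $t=1$. The first has $\sigma=-1$. It raises the marker of the next line to $2$ and raises $y_i$ to $\max\{y_i,y_i^{\rm new}\}$. The second has $\sigma=+1$. It lowers the current marker to $0$ and lowers $y_i$ to $y_i^{\rm new}$.

Let $M$, $M^+$, $M^-$ be the markers of Test and of the first lines of Success and Failure. Test consists of these moves.

1. With $\sigma=-1$ and $t=1$, raise $M^+$ and $M^-$ to $2$. The result is a *probe point*.
2. With $\sigma=+1$, lower $M$ and $M^-$ at rate $2$. If the probe succeeds, take $t=1$, which reaches the start of Success. If it fails, take $t=\delta$ and continue below.
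3. With $\sigma=-1$ and $t=\delta$, raise $M$, $M^-$ and the flag at rate $2$.
4. With $\sigma=+1$ and $t=1$, lower $M$ and $M^+$ to $0$, and lower the flag from $2\delta$ to $0$. This reaches the start of Failure.

Let $P$ be the set of points reached by this program along all plays of the strategy. It is finite, because each coordinate takes finitely many values.

The *control vector* $\kappa(x)$ consists of $z$, the markers and the flag. Each assignment line has two control vectors, and Test has four. All of them are distinct: the nonzero markers and $z$ identify the line and the move, except that the flag is needed to distinguish moves 2 and 4 of Test. They form a set $\mathcal K$ depending only on $m$ and $\delta$. Consequently, each point of $P$ determines its intended direction.

For $\kappa\in\mathcal K$, let $z_\kappa$ be its $z$-entry and $\sigma_\kappa$ the sign of the move leaving it. Number the control vectors in order of execution by an integer $i_\kappa$, and assign an *active register* to each, as follows.

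| Block | Values of $i_\kappa$ | Active register |
|---|---|---|
| Success | $0,\dots,2m+1$ | $B^+$ |
| Failure | $0,\dots,2m+1$ | $B^-$ |
| Main | $2m+2,\dots,6m+5$ | $A$ |
| Test | $6m+6,\dots,J-1$ | $A$ |

At a point of $P$, the active register holds a record $\rho(q)$, and the intended direction leaves that register unchanged. We say that the point has *position* $(s(q),h(q))$, *site* $s(q)$ and *level* $\ell=Jh(q)+i_\kappa$. Every move other than a successful probe preserves the site and strictly increases the level.

**Step 3: objective values.** Let $U(a)=(a_1,\dots,a_p,-\sum_ia_i)^T$. Choose the following $C^\infty$ functions, depending only on $m,\delta,H$.

- A bump $\chi$ equal to $1$ near the origin. Its support has radius less than $1-\delta$, and the supports of its translates to the points of $\mathcal K$ are disjoint.
- A compactly supported $\psi:\mathbb R\to\mathbb R$ equal to the identity on $[-2,2]$, applied componentwise.
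- A compactly supported $\varphi:\mathbb R\to\mathbb R$ equal to $h$ near $h/H$, for $h=0,\dots,H$.
- A function $W$ that vanishes near $[0,1]$ and equals $(m+2)\operatorname{dist}(z,[0,1])^2/(1-\delta)^2$ whenever this distance is at least $1-\delta$.

Write $a_A$ for the site coordinates of $A$. Write $a_\kappa$ and $\hat h_\kappa$ for the site and depth coordinates of the register active at $\kappa$. These are linear functions of $x$. Define
$$
\begin{aligned}
G(x)={}&\big(\tfrac R2+\lambda W(z)\big)\mathbf 1+\lambda U(a_A)\\
&+\sum_{\kappa\in\mathcal K}\chi(\kappa(x)-\kappa)\Big[\lambda U\big(\psi(a_\kappa-a_A)\big)-\Delta\big(J\varphi(\hat h_\kappa)+i_\kappa+\sigma_\kappa(z-z_\kappa)\big)\mathbf 1\Big].
\end{aligned}
$$

Take $\Omega=[-1,2]\times[-1,5/\alpha]^{n-1}$. Since $P\subset[0,1]\times[0,4/\alpha]^{n-1}$, the box contains the unit ball around each point of $P$.

On $\Omega$ we have $|z|\le2/\alpha$ and $|y_i|\le7/\alpha^2$, and (6) gives $\Delta\le\lambda$. Hence $G-\frac R2\mathbf 1=O(\eta)$. The second derivatives of $G$ are $O(\lambda)$ in the variables $(z,y)$, and so $O(\eta)$ in $x$. These constants depend only on $m,\delta,H$. We fix $\eta$ so that $G(\Omega)\subseteq[R/4,3R/4]^m$ and the gradients are $L/2$-Lipschitz.

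Let $\bar x\in P$ have control vector $\kappa$, site $s$, level $\ell$ and intended direction $d$. There $\|a_\kappa-a_A\|_\infty\le1$, so near $\bar x$,
$$G(x)=\tfrac R2\mathbf 1+\lambda U(a_\kappa)-\Delta\big(\ell+\sigma_\kappa(z-z_\kappa)\big)\mathbf 1.$$
In particular,
$$G(\bar x)=\tfrac R2\mathbf 1+\lambda U(a(s))-\Delta\ell\,\mathbf 1. \tag{7}$$
The direction $d$ leaves $a_\kappa$ unchanged, and the components of $U$ sum to zero. Therefore
$$\nabla G_j(\bar x)^Td=-2\varepsilon\quad\text{for all }j,\qquad \frac1m\sum_j\nabla G_j(\bar x)=-2\varepsilon d_1e_1, \tag{8}$$
where $e_i$ denotes the $i$-th unit vector.

**Step 4: uniqueness of the directions.** At $\bar x\in P$, choose $i_0\ne1$ such that $|d_i|=1$ for all $i\ne i_0$. Put
$$v=\sum_{i\ne1,i_0}(d_1e_1-d_ie_i),\qquad w=e_{i_0}-d_1d_{i_0}e_1.$$
Both vectors are orthogonal to $d$. Let $T_{\bar x}$ be the $m\times n$ matrix whose first two rows are $v+w$ and $v-w$, and whose other rows equal $v$. Define
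$$F(x)=G(x)+\tau\sum_{\bar x\in P}\zeta(x-\bar x)\,T_{\bar x}(x-\bar x).$$
Here $\zeta$ is a smooth bump equal to $1$ near the origin. We take it so narrow that the terms have disjoint supports, all contained in the region $\operatorname{dist}(z,[0,1])<1-\delta$. For small $\tau>0$, $F$ satisfies Assumption 1. It also satisfies (7), and $\nabla f_j(\bar x)^Td=-2\varepsilon$ for all $j$.

By (8), the mean of the gradients of the $f_j$ at $\bar x$ is
$$-\big(2\varepsilon-(n-2)\tau\big)d_1e_1-\tau\sum_{i\ne1,i_0}d_ie_i.$$
Let $(n-2)\tau<2\varepsilon$. The product of this vector with any $d'\in[-1,1]^n$ is at least $-2\varepsilon$, with equality only if $d'=d+\omega e_{i_0}$ for some $\omega$. Thus $\theta(\bar x)=-2\varepsilon$, and every solution of (1) has this form.

For such a direction,
$$\nabla f_j(\bar x)^Td'=-2\varepsilon+\omega\,\partial_{i_0}f_j(\bar x).$$
The numbers $\partial_{i_0}f_j(\bar x)$ sum to zero. The first equals $\partial_{i_0}G_1(\bar x)+\tau$, which is nonzero for all sufficiently small $\tau>0$. Both signs therefore occur, and optimality forces $\omega=0$. Since $P$ is finite, one value of $\tau$ works at all its points.

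**Step 5: the line search.** At $\bar x\in P$, the trial points are $\bar x+\alpha td$, where $t$ decreases through integer powers of $\delta$, starting from $1/\alpha$.

Consider a trial longer than intended. This means $t\ge1/\delta$ if $z\in\{0,1\}$ at $\bar x$, and $t\ge1$ if $z=\delta$. In both cases the trial point satisfies $\operatorname{dist}(z,[0,1])\ge(1-\delta)t$. All bumps vanish there, and $W\ge(m+2)t^2$.

At most one register coordinate moves, so the trial point has $\|a_A-a(s)\|_1\le p+2t$, where $s$ is the site of $\bar x$. By (7),
$$F(\bar x+\alpha td)-F(\bar x)\ge\lambda\big((m+2)t^2-p-2t\big)\mathbf 1>0.$$
The current point therefore blocks every such trial.

Next, let a stored point of $P$ have site $s$ and level $\ell$. Let a trial point of $P$, with $t\in\{1,\delta\}$, have site $s'$ and level $\ell'$. By (7), condition (2) becomes
$$\lambda U\big(a(s)-a(s')\big)<\Delta(\ell-\ell'+\beta t)\mathbf 1.$$
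If $s\ne s'$, the left-hand side is a nonzero vector of $\lambda\gamma\mathbb Z^m$ with zero sum, so it has a component of at least $\lambda\gamma$. By (6), the inequality then fails. If $s=s'$, it holds exactly when $\ell\ge\ell'$, because $0<\beta t<1$. Thus
$$\text{the trial is blocked by the stored point}\iff s=s'\text{ and }\ell\ge\ell'. \tag{9}$$

**Step 6: simulation.** Consider any run of capacity $N$. We show by induction that it follows the program along a legal play.

By Lemma 1(a) and (7), the current point has the largest level among the stored points with its site. By (9), a move that keeps the site and raises the level is never blocked. Together with Steps 4 and 5, this shows that the run makes the intended move at every point other than a probe point.

At the probe point of round $r$, let $Y_r$ be the set of positions of the stored points. Then $|Y_r|\le N$ and $\pi_r\in Y_r$, and $Y_0=\{\pi_0\}$. For $r\ge1$, every point generated since the previous probe has position $\pi_{r-1}$ or $\pi_r$. Since $\pi_{r-1}\in Y_{r-1}$, we get $Y_r\subseteq Y_{r-1}\cup\{\pi_r\}$. So $Y_r$ is a legal choice for the opponent.

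If the current state is $q$, the trial with $t=1$ has site $s(q^+)$ and level $Jh(q^+)$. By (9), it is blocked exactly when the walker's probe fails. In that case, the trial with $t=\delta$ keeps the current site and raises the level, so it is accepted. The run thus takes the branch prescribed by the game, and remains in $P$ forever. ∎

### 4.3 Choice of the graph

*Proof of Proposition 2.* We apply Lemmas 2 and 3 to two families of graphs.

**The case $m\in\{2,3\}$.** By [2], there is $c_0>0$ such that, for every sufficiently large even $K$, some 3-regular graph $\Gamma$ on $K$ vertices has at least $c_0|S|$ edges leaving each vertex set $S$ with $|S|\le K/2$.

If every component of $\Gamma-Z$ has at most $K/2$ vertices, summing over the components gives $3|Z|\ge c_0(K-|Z|)$. Hence $\Gamma$ is $N$-robust for $N<c_0K/(3+c_0)$.

Take $H=11$, $\alpha=1$ and $\gamma=2J(H+1)\varepsilon/\eta$, which is at most $1$ for small $\varepsilon$. The set $\gamma\mathbb Z^p\cap[0,1]^p$ has at least $\gamma^{-p}$ points, and its $\ell_\infty$-diameter is at most $1$. Let $K$ be the largest even integer not exceeding $\gamma^{-p}/2$, and place the sites of the double at arbitrary distinct points of this set. The lemmas apply with $N$ of order $\varepsilon^{-p}=\varepsilon^{-(m-1)}$.

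**The case $m\ge4$.** Take $H=4p+5$ and $\gamma=1/2$. Let $\alpha$ be the smallest power of $\delta$ satisfying (5), so that $\alpha=\Theta(\varepsilon)$. Put $K=\lfloor\alpha^{-2}\rfloor$, and let $\Gamma$ be the grid graph on $\{0,\dots,K-1\}^p$, which has degree at most $2p$. Place the site $(v,i)$ at $v+\frac i2e_1$.

Join each ordered pair of vertices by the path that corrects the coordinates in order. If such a path passes through a given vertex while correcting a given coordinate, then $p-1$ of the $2p$ coordinates of its endpoints are determined. Each vertex therefore lies on at most $pK^{p+1}$ paths.

If no component of $\Gamma-Z$ has more than $K^p/2$ vertices, at least $K^{2p}/2$ of the paths meet $Z$. Hence $\Gamma$ is $N$-robust for $N<K^{p-1}/(2p)$. The lemmas apply with $N$ of order $\varepsilon^{-2(p-1)}=\varepsilon^{-(2m-4)}$. ∎

Let $N^*(\varepsilon)$ be the least capacity with which some pruning rule makes Algorithm 1 terminate on all problems satisfying Assumption 1, in all dimensions and from all starting points. Proposition 1 with $b=2$, Proposition 2 and its Euclidean version in Appendix A give the following.

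**Corollary 1.** *For the $\ell_\infty$ and Euclidean norms, as $\varepsilon\to0$,*
$$N^*(\varepsilon)=\Theta(\varepsilon^{-1})\quad\text{if }m=2,\qquad N^*(\varepsilon)=\Theta(\varepsilon^{-(2m-4)})\quad\text{if }m\ge4.$$
*If $m=3$, there are $c,C>0$ such that $c\,\varepsilon^{-2}\le N^*(\varepsilon)\le C\varepsilon^{-2}\log(1/\varepsilon)$ for small $\varepsilon$.*

**Corollary 2.** *Let the norm be $\ell_\infty$. For every $N$ there are two $C^\infty$ objectives on $[-1,2]\times[-1,5]^{23}$ and a starting point such that every run of Algorithm 1 with tolerance zero and capacity $N$ is infinite and has no Pareto-stationary limit point.*

*Proof.* Use the problem of Proposition 2 with $m=2$ and $\varepsilon\le\min\{\varepsilon_0,c/N\}$. The tolerance enters only the stopping test, and all iterates lie in a finite set on which $\theta=-2\varepsilon$. ∎

These problems satisfy Assumption 2 of [11], since the box is compact and $x_0$ is not stationary. Without pruning, FMOPG reaches every positive tolerance on them.

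## 5 Conclusions

In this paper, we determined how far the list of FMOPG can be reduced without losing finite termination, for bounded objectives with Lipschitz gradients. The necessary storage grows with exponent $\max\{m-1,2m-4\}$, which is smaller than the exponent $2m-2$ of a plain grid archive.

The results of [11], which use the full list, are unaffected. However, the fixed-size selection of NSMA cannot be moved inside its local search without losing them, whatever selection criterion is used. The cost is specific to the front acceptance test, since the monotone projected gradient method [8] needs no list.

We have not closed the logarithmic gap for three objectives. We also leave open the storage needed for convex objectives, and whether optimal storage is compatible with a polynomial number of iterations.

## Appendix A. The Euclidean Norm

Step 4 of Lemma 3 exploits the sensitivity of a linear program to its data. Here we show that the storage bound does not depend on this feature if the dimension may grow.

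**Proposition A1.** *Proposition 2 holds for the Euclidean norm, with a finite dimension depending on $\varepsilon$, and with $F$ satisfying Assumption 1 but not necessarily of class $C^\infty$.*

*Proof.* It suffices to prove the corresponding version of Lemma 3. We keep its hypotheses and the notation $\lambda,\Delta,U$, and write $x=\alpha\xi$. The vector $\xi$ has one coordinate for each state $q$, one for each pair $(q,\pm)$, one probe coordinate, and $p$ *counters* of $\lfloor\alpha^{-2}\rfloor$ coordinates each.

The probe point of $q$ has ones in coordinate $q$ and in the first $\lfloor a_i(s(q))\rfloor$ coordinates of counter $i$, for each $i$, and zeros elsewhere. It has position $(s(q),h(q))$ and level $Jh(q)+J-1$. The run starts at the probe point of the initial state.

A probe raises the probe coordinate to $1$ on success and to $\delta$ on failure. The following moves are then made, one coordinate at a time:

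1. set coordinate $(q,\pm)$ to $1$;
2. reset the probe coordinate, and then coordinate $q$, to $0$;
3. update the counters to those of $q^\pm$, in at most $p$ moves;
4. set coordinate $q^\pm$ to $1$, and reset $(q,\pm)$ to $0$.

This reaches the probe point of $q^\pm$. The at most $p+5$ intermediate points receive the position of $q^\pm$ and the levels $Jh(q^\pm),Jh(q^\pm)+1,\dots$, in order.

Let $P\subset\{0,\delta,1\}^n$ be the set of points reached in some play. Since $q^\pm\ne q$ for every transition that occurs, each $\bar\xi\in P$ determines its site $\bar s$, its level $\bar\ell$ and its direction $\bar d$, which is a signed unit coordinate vector.

Choose a smooth $\phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let $S_i(\xi)$ be the sum of $\phi$ over the coordinates of counter $i$. Choose a smooth $W$ with $W(0)=0$ and $W=2m$ on $[(1-\delta)^2,\infty)$. Let $\chi$ be a smooth radial bump of fixed profile, equal to $1$ near the origin and supported within radius $\min\{\delta,1-\delta\}/3$. On $\Omega=[-1,2]^n$, define
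$$
\begin{aligned}
F(x)={}&\Big(\tfrac R2+\lambda W\big(\operatorname{dist}(\xi,[0,1]^n)^2\big)\Big)\mathbf 1+\lambda U(S(\xi))\\
&+\sum_{\bar\xi\in P}\chi(\xi-\bar\xi)\Big[\lambda U\big(a(\bar s)-S(\bar\xi)\big)-\Delta\big(\bar\ell+\bar d^{\,T}(\xi-\bar\xi)\big)\mathbf 1\Big].
\end{aligned}
$$

The bumps have disjoint supports, $\|a(\bar s)-S(\bar\xi)\|_\infty\le2$, and $0\le S_i\le\alpha^{-2}$. Each $S_i$ has a bounded diagonal Hessian. The squared distance to the cube has a 2-Lipschitz gradient, whose norm is at most $2$ wherever $W'$ is nonzero. Hence $F-\frac R2\mathbf 1$ and the Lipschitz constants of the gradients in $x$ are $O(\eta)$, independently of $n$. Assumption 1 follows for small $\eta$.

At each point of $P$, formula (7) holds and all $m$ gradients equal $-2\varepsilon\bar d$. The unit ball around $\alpha\bar\xi$ lies in $\Omega$. Thus $\bar d$ is the unique solution of (1), and $\theta=-2\varepsilon$.

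A trial $\xi$ longer than intended lies at distance at least $1-\delta$ from the cube. There the bumps vanish, $W=2m$, and $\|S(\xi)-a(\bar s)\|_1\le2p+1<2m$. All objectives therefore increase, and the current point blocks the trial. The derivation of (9), Step 6 and Section 4.3 now apply unchanged. ∎
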